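\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
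\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}

\begin{document}

\title{Sparse superposition codes with a fixed coding matrix under arbitrary message-independent interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition codes with rotational invariant coding matrices were predicted to reach the gaussian capacity, for large section size, exactly when the non-zero spectrum becomes flat \cite{hou}. We prove that a flat spectrum gives much more. Add to a gaussian channel of fixed signal-to-noise ratio an interference that has finite variance and is independent of the message and of the noise. Its law is otherwise arbitrary, and may be chosen after the coding matrix. In the large section size limit, one draw of a flat-spectrum ensemble has, for all such interferences at once, the mutual information per channel use of a freshly drawn gaussian codebook. We then remove the randomness. For matrices whose columns form small constellations in subspaces of slowly growing dimension, we give a deterministic spectral criterion for the same property, and verify it for explicit chirp matrices. These codes attain the log-determinant rate under every bounded linear distortion, and the random-coding capacity of the gaussian arbitrarily varying channel with lists of subexponential size. Neither power allocation nor spatial coupling is used. The results are information-theoretic: no efficient decoder is claimed.
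\end{abstract}

\section{Introduction and setting}

Sparse superposition (SS) codes \cite{barron} with i.i.d.\ gaussian coding matrices achieve the capacity of the additive white gaussian noise channel (AWGNC) under optimal decoding \cite{joseph}. With power allocation or spatial coupling they do so under message passing \cite{rush17,rush21}, and the coupled construction has been extended to memoryless channels \cite{bdm}. Hou, Liu, Fu and Barbier \cite{hou} asked which property of the matrix is responsible. Their replica analysis of rotational invariant ensembles gives a threshold that depends only on the spectrum, and equals the capacity if and only if the non-zero eigenvalues concentrate at one point. This ``spectral criterion'' was later combined with power allocation \cite{xu} and spatial coupling \cite{liu}. In all these works the channel is fixed first, and the matrix is drawn independently of it. In this paper we reverse the order. We fix the matrix, and then add to the AWGNC an arbitrary interference of finite variance, independent of the message and of the noise. It may be non-gaussian, have any memory, and be built from the columns of the matrix. We call a code \emph{universal} if, uniformly over these channels, it conveys the same information per channel use as a gaussian codebook drawn after the channel. Our first finding is that, for large section size, the criterion of \cite{hou} characterizes universality among rotational invariant ensembles. Our second is a deterministic sufficient criterion for matrices made of small constellations in subspaces, which yields explicit universal codes. The threshold formula of \cite{hou} follows as the special case of colored gaussian interference.

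All the results below are rigorous. They concern mutual information and list decoding, without any constraint on the decoding complexity. For deterministic matrices, the closest results we know of transfer the performance of convex estimators and first-order methods from random ensembles \cite{dudeja,chen}. For channels chosen after the code, unstructured random codes handle the gaussian arbitrarily varying channel \cite{hughes,csiszar}, explicit codes of optimal rate exist for binary additive errors \cite{guruswami}, and algebraic codes are universal for MIMO channels up to a constant gap \cite{ordentlich}. We are not aware of an earlier result of this type for SS codes. Our benchmark comes from the information spectrum method \cite{verdu}. The proof for random matrices adapts the Fourier analysis of random Cayley graphs \cite{alon} and Lindeberg's replacement method. The proof for deterministic matrices uses Stein kernels \cite{ledoux} and the idea of revealing part of the signal \cite{montanari}. It shows that the sections which cannot be decoded may be traded for gaussian noise, while the others may be removed at the price of their entropy.

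The \emph{message} $\bx\in\{0,1\}^N$, $N=LB$, has $L$ independent sections of size $B$, each with a single $1$ at a uniform position. For a \emph{coding matrix} $\bA\in\mathbb{R}^{M\times N}$ the rate in nats is $R=Lb/M$, with $b:=\ln B$. By the \emph{large section size limit} we mean any sequence along which $B\to\infty$ and $R\to R_\infty\in(0,\infty)$. The receiver gets
\begin{equation}\label{eq:channel}
\by=\bA\bx+\bw+\sigma\bz,\qquad \bz\sim\mathcal{N}(0,\bI_M),
\end{equation}
where $\snr=\sigma^{-2}\in(0,\infty)$ is fixed and $\bx,\bw,\bz$ are independent. The law $P_w$ of the \emph{interference} $\bw$ is any law on $\mathbb{R}^M$ with a finite second moment, however large.

For $t\in[0,1]$ let $p_t$ be the density of $\bw+\sqrt{\sigma^2+t}\,\bz$, and set
\begin{equation*}
\psi_t(\bv):=-\E\ln p_t(\bv+\sqrt{\sigma^2+t}\,\bz),\qquad \imath:=\psi_1-\psi_0 .
\end{equation*}
Thus $\imath(\bw)$ is the conditional mean, given $\bw$, of the information density of a standard gaussian input. A gaussian codebook of rate $R$, drawn independently of the channel, conveys $\E\min(MR,\imath(\bw))+o(M)$ nats (this is the case $L=1$ of Lemma~\ref{le:fresh} below). We define
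\begin{equation*}
\Delta(\bA):=\frac1M\sup_{P_w}\big|I(\bx;\by)-\E\min(MR,\imath(\bw))\big|,
\end{equation*}
with $\bA$ held fixed inside the supremum. A sequence of matrices is \emph{universal} if $\Delta(\bA)\to0$ for every $\snr$. Below, $C$ denotes constants. They and all $o(\cdot)$ terms may depend on $\snr$ and $R_\infty$, but never on $P_w$.

\section{The explicit coding matrices}\label{sec:explicit}

Take matrices $\bU_j\in\mathbb{R}^{M\times d}$, $j\le LB_0$, each with orthonormal columns, and let $\bP_j:=\bU_j\bU_j^\intercal$. Assign $B_0$ of them to each section in any way. Cut the real line into $Q$ intervals of equal standard gaussian measure, and let $\mathcal{Q}$ be the set of their gaussian centroids. The columns of a section are the vectors
\begin{equation}\label{eq:columns}
\kappa\,\bU_j\bu,\qquad \bu\in\mathcal{Q}^d,\qquad \kappa^2:=M/(Ld),
\end{equation}
for the $j$ assigned to it. This is an ordinary real SS code with $B=B_0Q^d$ and $\E\|\bA\bx\|^2\le M$. It can also be seen as a $d$-dimensional version of the modulated codes of \cite{hsieh}. We take
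\begin{equation}\label{eq:param}
d\to\infty,\qquad Q\to\infty,\qquad d\ln Q=o(\ln B_0),
\end{equation}
so that the constellation carries a vanishing part of the rate. Our criterion is a bound on the spectrum of a Gram matrix: for a constant $K$,
\begin{equation}\label{eq:criterion}
\|\mathcal{G}\|_{\rm op}\le K,\qquad \mathcal{G}_{jk}:=\frac{\Tr(\bP_j\bP_k)}{d}-\frac dM .
\end{equation}
Indeed $d\,\mathcal{G}$ is the Gram matrix of the traceless matrices $\bP_j-(d/M)\bI$ for the Frobenius inner product.

Here is an example. Let $M=2m$ with $m$ an odd prime, identify $\mathbb{R}^M$ with $\mathbb{C}^m$, and let $d$ be even. For each $a\in\mathbb{Z}_m$ the chirps
\begin{equation*}
\big(m^{-1/2}e^{2\pi\mathrm{i}(an^2+kn)/m}\big)_{n\in\mathbb{Z}_m},\qquad k\in\mathbb{Z}_m,
\end{equation*}
form an orthonormal basis. By Gauss sums, chirps from different bases have inner products of modulus $m^{-1/2}$ \cite{wootters}. As subspaces take the complex spans of disjoint groups of $d/2$ chirps with a common $a$. For $j\ne k$, the real trace $\Tr(\bP_j\bP_k)$ is $0$ within a basis and $d^2/M$ across bases. So $\mathcal{G}$ is block diagonal, with positive semi-definite blocks $\bI-(d/M)\mathbf{1}\mathbf{1}^\intercal$, and \eqref{eq:criterion} holds with $K=1$. There are $m\lfloor M/d\rfloor$ such subspaces, which is enough for any $B_0\le M$ because $Ld=o(M)$. One may take $d$ and $Q$ of order $\sqrt{\ln B_0}$. Encoding then costs $O(B_0)$ Fourier transforms of length $m$, and $B_0$ may diverge arbitrarily slowly.

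\section{Fourier and entropy analyses}

We first collect the tools common to both analyses. We write $h$ for differential entropy and $H$ for discrete entropy.

\emph{Gaussian smoothing} \ \ Let $\bY=\bv+\sqrt s\,\bz$, with $\bv$ independent of $\bz$ and square integrable. Let $p$ be its density, $\br:=-\nabla\ln p$ its score and $\bGa:=\nabla\br$. Then
\begin{equation*}
\br(\bY)=\frac{\E[\bz|\bY]}{\sqrt s},\qquad \bGa(\bY)=\frac{\bI-\mathrm{Cov}(\bz|\bY)}{s}.
\end{equation*}
In particular $\E\|\br\|^2\le M/s$ and
\begin{equation}\label{eq:trace}
s^{-1}\E\big[M-\|\bz\|^2\,\big|\,\bY\big]\le\Tr\bGa\le M/s .
\end{equation}
The classical heat flow identities \cite{villani} are $2\partial_sh(\bY)=\E\|\br\|^2=\E\Tr\bGa$ and $\partial_s\E\|\br\|^2=-\E\|\bGa\|_F^2$. So $h(\bY)$ is concave in $s$, with slope in $[0,M/(2s)]$, and
\begin{equation}\label{eq:hessian}
\int_{\sigma^2}^\infty\E\|\bGa\|_F^2\,ds\le M/\sigma^2 .
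\end{equation}
For any $\bY'$ coupled to $\bY$ with $\E\|\bY'-\bY\|^2=E$, we have $h(\bY')\le-\E\ln p(\bY')$. Expanding $-\ln p$ around $\bY$ and using $\bGa\preceq\bI/s$ gives a continuity bound in the spirit of \cite{polyanskiy}:
\begin{equation}\label{eq:continuity}
h(\bY')\le h(\bY)+\sqrt{ME/s}+E/(2s).
\end{equation}

\emph{Posterior probabilities} \ \ Let $X$ take finitely many values, with $(X,\bv)$ independent of $\bz$. Set $\pi_j(\by):=\PP(X=j|\bY=\by)$ and $S:=-\ln\pi_X(\bY)$. The gradient of $S$ in $\bY$, at fixed $X$, is
\begin{equation}\label{eq:gradS}
\nabla S=\E[\bz|\bY,X]/\sqrt s-\br(\bY).
\end{equation}
Both $p$ and $\pi_jp$ solve the heat equation, so integration by parts gives $2\partial_s\E f(\pi_j)=-\E[f''(\pi_j)\|\nabla\pi_j\|^2]$ when $f'$ is Lipschitz. For $a>0$ choose $f(0)=0$ and $f'(\pi)=\min(a,-\ln\pi)$. Then $\sum_jf(\pi_j)\in[0,a]$, and summing over $j$ yields
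\begin{equation}\label{eq:surprise}
\int_{\sigma^2}^\infty\E\big[\ind(S\le a)\|\nabla S\|^2\big]ds\le2a .
\end{equation}

\emph{Reduction to the output entropy} \ \ Let $\Psi:=\min(MR+\psi_0,\psi_1)$. As $I(\bx;\by)=h(\by)-\E\psi_0(\bw)$,
\begin{equation*}
M\Delta(\bA)=\sup_{P_w}|h(\by)-\E\Psi(\bw)| .
\end{equation*}
For another law $\nu$ with a finite second moment, let $h_\nu(t)$ be the entropy of $\bw+\sqrt{\sigma^2+t}\,\bz$ when $\bw\sim\nu$. The functions $\psi_t$ and $\Psi$ remain those of $P_w$. The difference $\E_\nu\psi_t-h_\nu(t)$ is the divergence between the two smoothed laws, so
\begin{equation}\label{eq:cross}
h_\nu(t)\le\E_\nu\psi_t\le h_\nu(t)+\KL(\nu\|P_w).
\end{equation}
Since $h_\nu$ is concave, it follows that for $t\in[0,1]$
\begin{equation}\label{eq:terminal}
h_\nu(t)+(1-t)MR\ge\E_\nu\Psi-\KL(\nu\|P_w).
\end{equation}
This will give the lower bounds on $h(\by)$. For the upper bounds it suffices to prove that
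\begin{equation}\label{eq:upper}
h(\by)\le h_{P_w}(1)+\epsilon M\quad\text{for every }P_w .
\end{equation}
Indeed, condition on whether $\imath(\bw)\ge MR$, and call $\nu$ the conditional law of $\bw$. On this event the entropy of $\by$ is at most $MR+h_\nu(0)$. On its complement it is at most $h_\nu(1)+\epsilon M$. By \eqref{eq:cross} we get $h(\by)\le\E\Psi(\bw)+\epsilon M+\ln2$.

\subsection{Main results in the large section size limit}

As in \cite{hou}, a rotational invariant coding matrix is $\bA=\sqrt B\,\bU\,\mathrm{diag}(\sqrt{\lambda_i})\bV^\intercal$, where $\bU\in\mathbb{R}^{M\times M}$ and $\bV\in\mathbb{R}^{N\times M}$ are independent and uniform among matrices with orthonormal columns. The $\lambda_i\ge0$ are deterministic. Their empirical law $\rho_{\rm supp}$ has mean $1$, which is the power constraint.

\begin{theorem}\label{th:random}
In the large section size limit, a rotational invariant ensemble satisfies $\Delta(\bA)\to0$ in probability for every $\snr$ if and only if $\rho_{\rm supp}\to\delta_1$ in law. For the row-orthogonal ensemble ($\rho_{\rm supp}=\delta_1$), and for i.i.d.\ $\mathcal{N}(0,1/L)$ entries, $\Delta(\bA)\le C/\sqrt{\ln B}$ with probability tending to one.
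\end{theorem}

For a deterministic matrix a flat spectrum is not enough. Place two row-orthogonal codes on disjoint halves of the coordinates, and put strong gaussian interference on one half. Half of the message is lost, although $\imath(\bw)>MR$ with high probability if $\snr$ is large. The criterion \eqref{eq:criterion} excludes all such weaknesses.

\begin{theorem}\label{th:explicit}
In the large section size limit, every sequence of coding matrices of the form \eqref{eq:columns} which satisfies \eqref{eq:param} and \eqref{eq:criterion} is universal. In particular this holds for the chirp matrices of Section~\ref{sec:explicit}.
\end{theorem}

The next statement gives the operational meaning of universality. Error probabilities are averaged over the message.

\begin{corollary}\label{co:main}
Take a universal sequence and fix $\snr$.

$(i)$ There is $\epsilon_M\to0$ such that, for every $P_w$, a decoder depending on $P_w$ outputs at most $e^{M\epsilon_M}$ messages and misses $\bx$ with probability at most $\PP(\imath(\bw)<MR)+\epsilon_M$.

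$(ii)$ For every constant $K_1$, uniformly over $\bH\in\mathbb{R}^{M\times M}$ with $\|\bH\|_{\rm op}\le K_1$, the information $I(\bx;\bH\bA\bx+\sigma\bz)$ equals
\begin{equation*}
\min\big(MR,\tfrac12\ln\det(\bI+\snr\,\bH\bH^\intercal)\big)+o(M).
\end{equation*}

$(iii)$ Let $J\ge0$ and $R_\infty<C_J:=\frac12\ln(1+1/(\sigma^2+J))$. One randomized decoder, with lists of size $e^{o(M)}$, has vanishing error probability uniformly over all fixed vectors $\bw$ with $\|\bw\|^2\le MJ$.
\end{corollary}

Apply $(ii)$ to a row-orthogonal $\bA$ and $\bH=\bU\,\mathrm{diag}(\sqrt{\lambda_i})$. For bounded spectra this gives the threshold $\frac12\int\ln(1+\snr\,\lambda)\rho_{\rm supp}(d\lambda)$, which is the replica prediction for $R_{\rm IT}(\infty)$ in \cite{hou}. By Result~\ref{th:explicit} it still holds when the uniform matrix $\sqrt B\,\bV^\intercal$ is replaced by one chirp matrix. The rate $C_J$ is the random-coding capacity of the gaussian arbitrarily varying channel \cite{hughes}. Lists cannot be avoided in general, because the interference may be an independent codeword of the same code.

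\subsection{Derivation of Result \ref{th:random} by a Fourier analysis}

We will replace the sections of $\bA$ one at a time by fresh ones, which the interference cannot know. This takes three lemmas. Let $\varphi_l$ be the characteristic function of a uniform column of section $l$, and $\varphi_*(\bth):=e^{-\|\bth\|^2/(2L)}$.

\begin{lemma}\label{le:fourier}
If $\bA$ has i.i.d.\ $\mathcal{N}(0,1/L)$ entries then, with probability tending to one,
\begin{equation}\label{eq:fourier}
\sup_{\|\bth\|\le B\sqrt M}\ \sum_{l\le L}|\varphi_l(\bth)-\varphi_*(\bth)|^2\le CLb^2/B .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\bth$. By Hoeffding's inequality, $\E\exp(cB|\varphi_l-\varphi_*|^2)\le2$ for an absolute $c>0$. So the sum exceeds $C_1Mb/B$ with probability at most $2^Le^{-cC_1Mb}$. With probability tending to one, all singular values of $\bA$ are within $2\sqrt{M/L}$ of $\sqrt B$ \cite{davidson}. On that event
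\begin{equation*}
\sum_l|\varphi_l(\bth)-\varphi_l(\bth')|^2\le\frac{\|\bA^\intercal(\bth-\bth')\|^2}{B}\le4\|\bth-\bth'\|^2,
\end{equation*}
while $L|\varphi_*(\bth)-\varphi_*(\bth')|^2\le\|\bth-\bth'\|^2$. The ball has a $\sqrt{M/B}$-net with at most $(3B^{3/2})^M$ points. A union bound with $C_1$ large concludes, since $M\le CLb$.
\end{proof}

\begin{lemma}\label{le:mixing}
Let $\bY=\bv+\sigma\bz$ as above. There are a number $I_*$ and a probability measure $\mu$ on $\mathbb{R}^M$, with $\mu(\|\bth\|>B\sqrt M)\le C/B$, such that the following holds. For every $\bxi$ independent of $\bY$ and uniform on a list of $B$ vectors, with characteristic function $\varphi$,
\begin{equation*}
|h(\bY+\bxi)-h(\bY)-I_*|\le1+2\ln b+\frac{\sqrt B}{b}\|\varphi-\varphi_*\|_{L^2(\mu)} .
\end{equation*}
\end{lemma}
\begin{proof}
Let $p$ be the density of $\bY$, and let $\bxi_*\sim\mathcal{N}(0,\bI/L)$ be independent of $\bY$. For a positive density $q$ set $\Lambda_q(\bxi):=\ln(p(\bY)/q(\bY+\bxi))$. For $\zeta=\frac12+\mathrm{i}t$,
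\begin{equation*}
\E e^{-\zeta\Lambda_q(\bxi)}=\int p(\by)^{1-\zeta}\,\E\big[q(\by+\bxi)^\zeta\big]d\by .
\end{equation*}
Both $p^{1-\zeta}$ and $q^\zeta$ have unit norm in $L^2$. Let $\mu_t$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $p^{1-\zeta}$. Plancherel's identity and Cauchy-Schwarz give, for every $q$,
\begin{equation}\label{eq:laplace}
|\E e^{-\zeta\Lambda_q(\bxi)}-\E e^{-\zeta\Lambda_q(\bxi_*)}|\le\|\varphi-\varphi_*\|_{L^2(\mu_t)} .
\end{equation}
Let $\mu$ be the mixture of the $\mu_t$ under the probability measure $dt/(2\pi|\zeta|^2)$. We have $\int\|\bth\|^2d\mu_t=|\zeta|^2\E\|\br\|^2\le|\zeta|^2M/\sigma^2$. Markov's inequality then gives
\begin{equation*}
\mu(\|\bth\|>B\sqrt M)\le\int\min\big(|\zeta|^{-2},(\sigma B)^{-2}\big)\frac{dt}{2\pi}\le\frac CB .
\end{equation*}

Now set $a:=b-2\ln b$ and $T(\bxi,q):=\E\min(a,\Lambda_q(\bxi))$. The absolutely convergent formula $(a-\Lambda)_+=\int e^{\zeta(a-\Lambda)}\zeta^{-2}dt/(2\pi)$, together with \eqref{eq:laplace} and Jensen's inequality, yields
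\begin{equation*}
|T(\bxi,q)-T(\bxi_*,q)|\le e^{a/2}\|\varphi-\varphi_*\|_{L^2(\mu)},
\end{equation*}
where $e^{a/2}=\sqrt B/b$. The same bound holds between $\inf_qT(\bxi,q)$ and $I_*:=\inf_qT(\bxi_*,q)$.

Let $q_0$ be the density of $\bY+\bxi$. Since $\E(\ln(q/q_0)(\bY+\bxi))_+\le1$, the infimum of $T(\bxi,\cdot)$ is within $1$ of $T(\bxi,q_0)$. Finally $\Lambda_{q_0}(\bxi)\le b$. So $T(\bxi,q_0)$ is within $b-a$ of $\E\Lambda_{q_0}(\bxi)=h(\bY+\bxi)-h(\bY)$.
\end{proof}

\begin{lemma}\label{le:fresh}
Let $\tilde\bA$ have i.i.d.\ $\mathcal{N}(0,1/L)$ entries, independent of $(\bx,\bw,\bz)$, and let $\tilde\by$ be the corresponding output. Then $h(\tilde\by|\tilde\bA)\le h_{P_w}(1)$ and $|h(\tilde\by|\tilde\bA)-\E\Psi(\bw)|\le C\sqrt{LM}$.
\end{lemma}
\begin{proof}
The vector $\tilde\bA\bx$ is standard gaussian. This gives the first claim, and the argument after \eqref{eq:upper} gives $h(\tilde\by|\tilde\bA)\le\E\Psi(\bw)+\ln 2$.

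Given $\tilde\bA$, the output density is $B^{-L}\sum_{\bx'}p_0(\tilde\by-\tilde\bA\bx')$. Group the $\bx'$ by the set $\mathcal{T}$ of sections where they differ from $\bx$. Apply Jensen's inequality to the columns not selected by $\bx$. With $t=|\mathcal{T}|/L$ we get
\begin{equation*}
h(\tilde\by|\tilde\bA)\ge\E\min_{\mathcal{T}}\big[(1-t)MR-\ln p_t(\bY_{\mathcal{T}})\big]-L\ln2 ,
\end{equation*}
where $\bY_{\mathcal{T}}$ is $\bw+\sigma\bz$ plus the selected columns of the sections in $\mathcal{T}$.

The Maurey-Pisier inequality \cite{pisier} states that $\E e^{f(\bz)-\E f}\le\E\exp(\pi^2\|\nabla f(\bz)\|^2/8)$. Apply it at fixed $\bw$ to $f(\bz)=\lambda\ln p_t(\bY)$, with $\bY=\bw+\sqrt{\sigma^2+t}\,\bz$. Then $\|\nabla f\|=\lambda\|\E[\bz|\bY]\|$. Averaging over $\bw$ and using Jensen's inequality, for small $\lambda>0$,
\begin{equation*}
\E e^{\lambda(\ln p_t(\bY_{\mathcal{T}})+\psi_t(\bw))}\le\E e^{\pi^2\lambda^2\|\bz\|^2/8}\le e^{2\lambda^2M}.
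\end{equation*}
With $\lambda=\sqrt{L/M}$, the expected maximum of $\ln p_t(\bY_{\mathcal{T}})+\psi_t(\bw)$ over the $2^L$ sets is at most $C\sqrt{LM}$. Hence
\begin{equation*}
h(\tilde\by|\tilde\bA)\ge\E\min_{t\in\{0,1/L,\ldots,1\}}\big[(1-t)MR+\psi_t(\bw)\big]-C\sqrt{LM}.
\end{equation*}
Condition on the minimizing $t$, and use \eqref{eq:cross} and \eqref{eq:terminal} for the conditional law of $\bw$. The last expectation is then at least $\E\Psi(\bw)-\ln(L+1)$.
\end{proof}

\begin{proof}[Derivation of Result \ref{th:random}]
Fix any $\bA$ satisfying \eqref{eq:fourier}, and then any $P_w$. Start from the code $\tilde\bA$, and replace its sections one at a time by distinct sections of $\bA$. Consider the step at which $k$ sections of $\bA$ are still unused. Remove one fresh section and condition on the columns of the other fresh ones. Apply Lemma~\ref{le:mixing} to the remaining output $\bY$.

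For the removed section, the last term of Lemma~\ref{le:mixing} has mean at most $1/b$, because its columns are independent of $\mu$. For section $l$ of $\bA$, call this term $e_l$. By \eqref{eq:fourier} and the tail bound on $\mu$, we have $\sum_le_l^2\le CL$ whatever the conditioning. So some unused section has $\E e_l\le C\sqrt{L/k}$, and we insert that one. Summing over $k$,
\begin{equation*}
|h(\by)-h(\tilde\by|\tilde\bA)|\le CL\ln b .
\end{equation*}
With Lemma~\ref{le:fresh} this gives $\Delta(\bA)\le C/\sqrt b$, and Lemma~\ref{le:fourier} settles the gaussian ensemble.

If $\bA$ is gaussian, $\bA_0:=\sqrt B(\bA\bA^\intercal)^{-1/2}\bA$ is distributed as the row-orthogonal ensemble. The singular value bound used in Lemma~\ref{le:fourier} gives $\|\bA-\bA_0\|_F^2\le CMb$. As $\mathrm{Cov}(\bx)\preceq\bI/B$, the centered codewords differ by at most $CMb/B$ in mean square. By \eqref{eq:continuity}, $|\Delta(\bA)-\Delta(\bA_0)|\le C\sqrt{b/B}$. In the same way a general rotational invariant matrix is compared to $\sqrt B\,\bU\bV^\intercal$, with mean square difference at most $\sum_i(\sqrt{\lambda_i}-1)^2=2\sum_i(1-\sqrt{\lambda_i})$. This is $o(M)$ when $\rho_{\rm supp}\to\delta_1$.

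For the converse take $\bw=0$ and $\snr=e^{2R_\infty}-1$, so that $\imath(0)=MR_\infty$. The gaussian bound on entropy gives $I(\bx;\by)\le\frac12\sum_i\ln(1+\snr\,\lambda_i)$. Universality thus forces $\int\ln(1+\snr\,\lambda)d\rho_{\rm supp}\to\ln(1+\snr)$. The integrand lies below its tangent at $1$, by an amount bounded away from zero outside any neighborhood of $1$. Since $\rho_{\rm supp}$ has mean $1$, it converges to $\delta_1$.
\end{proof}

\subsection{Derivation of Result \ref{th:explicit} by an interpolation}

In this subsection $b$ stands for $\ln B_0$, and constants may also depend on $K$. By \eqref{eq:param} we have $Lb=MR-o(M)$, $d=o(b)$ and $\kappa^2\le Cb/d$. We first replace the constellation by a gaussian vector, so that section $l$ sends
\begin{equation*}
\bxi_l:=\kappa\,\bU_{X_l}\bu_l,\qquad\bu_l\sim\mathcal{N}(0,\bI_d),
\end{equation*}
with $X_l$ the index of its subspace. Mapping each coordinate of $\bu_l$ to the centroid of its interval gives back the code. The errors are centered and independent, and their variance vanishes as $Q\to\infty$. By \eqref{eq:continuity}, $h(\by)$ changes by $o(M)$.

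We need a larger class of models. A \emph{configuration} is a set $\cL$ of $\alpha L$ sections together with an arbitrary joint law $\nu$ of $X=(X_l)_{l\in\cL}$ and of a square integrable $\bw$. The $\bu_l$ and $\bz$ are always independent gaussians, independent of $(X,\bw)$. For $\tau\in[0,1]$ and $s\in\mathcal{I}:=[\sigma^2,\sigma^2+2]$ let
\begin{equation*}
\by=\sqrt\tau\,\bc+\bw+\sqrt s\,\bz,\quad\bc:=\sum_{l\in\cL}\bxi_l,\quad F(\tau,s):=h(\by).
\end{equation*}
With $\br$ and $\bGa$ now referring to $\by$,
\begin{equation}\label{eq:dF}
\partial_\tau F=\frac{\E\langle\bc,\br\rangle}{2\sqrt\tau},\qquad|\partial_\tau F|\le\frac{M}{2\sigma\sqrt\tau}.
\end{equation}
Let $S_l$ be minus the logarithm of the posterior probability of the true $X_l$ given $\by$. Set $\delta:=d^{-1/8}$ and
\begin{equation*}
\beta(\tau,s):=\frac1L\sum_{l\in\cL}\PP(S_l\le2\delta b).
\end{equation*}
This is the fraction of nearly decodable sections. In the next two lemmas, the $o(\cdot)$ terms are uniform in the configuration, $\tau$ and $s$. The first says that when $\beta$ is small, signal power may be traded for noise at almost constant entropy.

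\begin{lemma}\label{le:stein}
For $\tau>0$ there is $e(\tau,s)\ge0$, with $\sqrt\tau\int_{\mathcal{I}}e(\tau,s)ds=o(M)$, such that
\begin{equation*}
-e\le\alpha\,\partial_sF-\partial_\tau F\le M\beta/(2\sigma^2)+e .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\chi_l$ be the function of $S_l$ that equals $0$ below $\delta b$, equals $1$ above $2\delta b$, and is linear in between. Gaussian integration by parts in $\bu_l$ gives
\begin{equation*}
\E[\chi_l\langle\bxi_l,\br\rangle]=\sqrt\tau\kappa^2\,\E\big[\chi_l\Tr(\bP_{X_l}\bGa)+\langle\nabla\chi_l,\bP_{X_l}\br\rangle\big].
\end{equation*}
Write $\Tr(\bP_j\bGa)=(d/M)\Tr\bGa+\gamma_j$, where $\gamma_j$ is a function of $\by$. Since $\kappa^2d/M=1/L$,
\begin{equation}\label{eq:stein}
\Big|\E\langle\bc,\br\rangle-\frac{\sqrt\tau}{L}\sum_l\E[\chi_l\Tr\bGa]\Big|\le e_1+e_2+e_3,
\end{equation}
where
\begin{align*}
\begin{cases}
e_1&:=\sum_l\E[(1-\chi_l)|\langle\bxi_l,\br\rangle|],\\
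e_2&:=\kappa^2\sum_l\E|\langle\nabla\chi_l,\bP_{X_l}\br\rangle|,\\
e_3&:=\kappa^2\sum_l\E[\chi_l|\gamma_{X_l}|].
\end{cases}
\end{align*}

Both $1-\chi_l$ and $\nabla\chi_l$ vanish when $S_l>2\delta b$. From \eqref{eq:gradS}, \eqref{eq:surprise} and $\E\|\bP_{X_l}\bz\|^2=d$ we get
\begin{align*}
\int_{\mathcal{I}}\E\big[\ind(S_l\le2\delta b)\|\bP_{X_l}\br\|^2\big]ds&\le C(d+\delta b),\\
\int_{\mathcal{I}}\E\|\nabla\chi_l\|^2ds&\le\frac{4}{\delta b}.
\end{align*}
Also $\bxi_l=\bP_{X_l}\bxi_l$ and $\E\|\bxi_l\|^2\le Cb$. By Cauchy-Schwarz,
\begin{equation*}
\int_{\mathcal{I}}e_1\le CL\sqrt{b(d+\delta b)},\qquad\int_{\mathcal{I}}e_2\le\frac{CLb}{d\sqrt\delta},
\end{equation*}
and both are $o(M)$.

The criterion enters through $e_3$. By \eqref{eq:criterion}, $\sum_j\gamma_j^2\le Kd\|\bGa\|_F^2$. The weight $\chi_l$ is non-zero only if $X_l$ has posterior probability below $e^{-\delta b}$. Therefore
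\begin{equation*}
\sum_l\E[\chi_l\gamma_{X_l}^2|\by]\le e^{-\delta b}\sum_j\gamma_j^2\le e^{-\delta b}Kd\|\bGa\|_F^2 .
\end{equation*}
With Cauchy-Schwarz and \eqref{eq:hessian}, $\int_{\mathcal{I}}e_3\le CM\kappa e^{-\delta b/2}$. This is $o(M)$ because $\delta b\ge b^{7/8}$.

By \eqref{eq:dF} and \eqref{eq:stein}, $\alpha\partial_sF-\partial_\tau F$ is within $(e_1+e_2+e_3)/(2\sqrt\tau)$ of $(2L)^{-1}\sum_l\E[(1-\chi_l)\Tr\bGa]$. By \eqref{eq:trace}, this last quantity lies between $-C\sqrt M$ and $M\beta/(2\sigma^2)$.
\end{proof}

The second lemma removes the nearly decodable sections. Let $G\subseteq\cL$ be a random set, jointly distributed with $(X,\bw)$, and put $D:=(G,(X_l)_{l\in G})$. Each value of $D$ defines a new configuration, made of $\cL\setminus G$ and of the conditional law $\nu_D$ of $((X_l)_{l\in\cL\setminus G},\bw)$. We call $F_D$ its entropy function.

\begin{lemma}\label{le:reveal}
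For each $(\tau,s)$ there is such a set $G$ with
\begin{align*}
F(\tau,s)&\ge\E F_D(\tau,s)+H(D)-o(M),\\
\E|G|/L&\ge\beta(\tau,s)-e'(\tau,s),
\end{align*}
where $e'\ge0$ and $\int_{\mathcal{I}}e'(\tau,s)ds=o(1)$.
\end{lemma}
\begin{proof}
Write $\bc=\kappa\bU_X\bu$, where $\bU_X$ juxtaposes the $\bU_{X_l}$ and $\bu$ stacks the $\bu_l$. For every value of $X$, \eqref{eq:criterion} gives
\begin{equation*}
\|\bU_X^\intercal\bU_X\|_F^2=\Big\|\sum_l\bP_{X_l}\Big\|_F^2\le KLd+\frac{L^2d^2}{M}\le CLd .
\end{equation*}
Let $\Pi_X$ project on the eigenvectors of $\bU_X^\intercal\bU_X$ with eigenvalue above $\sqrt d$. These eigenvalues sum to at most $CL\sqrt d$. Define
\begin{equation*}
\bar S_l:=\E[\min(S_l,b)|X,\bw,\Pi_X\bu],\quad G:=\{l:\bar S_l\le3\delta b\}.
\end{equation*}

Given $(X,\bw,\Pi_X\bu)$, the vector $\by$ is gaussian with covariance at most $(s+\kappa^2\sqrt d)\bI\preceq(Cb/\sqrt d)\bI$. The gaussian Poincar\'e inequality and \eqref{eq:surprise} give
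\begin{equation*}
\int_{\mathcal{I}}\E(\min(S_l,b)-\bar S_l)^2ds\le Cb^2/\sqrt d .
\end{equation*}
By Chebyshev's inequality, $\PP(S_l\le2\delta b,\,l\notin G)$ has integral at most $C/(\delta^2\sqrt d)=Cd^{-1/4}$. This proves the second claim.

To bound $H(D|\by)$, describe $G$ with $L$ bits, and each $X_l$ with $l\in G$ by its own posterior. As $\PP(S_l>a)\le B_0e^{-a}$, we have $\E(S_l-b)_+\le1$. Hence
\begin{align*}
H(D|\by)&\le L\ln2+\sum_l\E[\ind(l\in G)S_l]\\
&\le L(\ln2+3\delta b+1)=o(M).
\end{align*}
It follows that $F(\tau,s)=h(\by|D)+H(D)-o(M)$.

Conditioning on $D$ has biased $\Pi_X\bu$, so we resample it. Let $\tilde\bu$ be an independent copy of $\bu$, and let $\by'$ be the output obtained with $\bu':=\Pi_X\tilde\bu+(\bI-\Pi_X)\bu$ in place of $\bu$. Then $\bu'$ is standard gaussian and independent of $(X,\bw,D)$. Moreover
\begin{equation*}
\E\|\by'-\by\|^2\le C\kappa^2L\sqrt d=CM/\sqrt d .
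\end{equation*}
The noise $\bz$ is independent of $(X,\bw,\bu,D)$, so \eqref{eq:continuity} applies given $D$ and yields $h(\by|D)\ge h(\by'|D)-o(M)$. Given $D$, the contribution of the sections in $G$ to $\by'$ is independent of the rest of $\by'$. Dropping it can only lower the entropy, so $h(\by'|D)\ge\E F_D(\tau,s)$.
\end{proof}

\begin{proof}[Derivation of Result \ref{th:explicit}]
We bound $h(\by)$ from both sides.

$\bullet$ \emph{Upper bound.} Take all sections, with $X$ uniform and independent of $\bw$. Fix $\eta\in(0,1)$. Integrate the left inequality of Lemma~\ref{le:stein} along the segment $s=\sigma^2+1-\tau+t$, $\tau\in[0,1]$, and average over $t\in[0,\eta]$. Since $0\le\partial_sF\le M/(2\sigma^2)$, we obtain
\begin{equation*}
F(1,\sigma^2)\le F(0,\sigma^2+1)+C\eta M+o(M)/\eta .
\end{equation*}
As $\eta$ is arbitrary, \eqref{eq:upper} holds with $\epsilon=o(1)$.

$\bullet$ \emph{Lower bound.} Fix $P_w$. For a configuration, let $\mathcal{K}(\nu)$ be the divergence of $\nu$ from the law under which $(X_l)_{l\in\cL}$ is uniform and independent of $\bw\sim P_w$. A \emph{state} is a triple $\omega=(\cL,\nu,\tau)$ with $\mathcal{K}(\nu)<\infty$. Its noise level is $s(\omega):=\sigma^2+\alpha(1-\tau)$, and its potential is
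\begin{equation*}
V(\omega):=F(\tau,s(\omega))+\mathcal{K}(\nu)+(1-\alpha)Lb-\E_\nu\Psi(\bw).
\end{equation*}
The original channel is a state $\omega_0$ with $\alpha=\tau=1$ and $\mathcal{K}=0$. We must show that $V(\omega_0)\ge-o(M)$.

By the bounds on the derivatives of $F$, we have $F(\tau,s(\omega))\ge F(0,\sigma^2+\alpha)-CM\sqrt\tau$. Applying \eqref{eq:terminal} with $t=\alpha$ to the marginal of $\bw$, every state satisfies
\begin{equation}\label{eq:V}
V(\omega)\ge-CM\sqrt\tau-o(M).
\end{equation}
Fix $\epsilon\in(0,1)$ and let $V_\epsilon:=V+\epsilon M(\tau+\alpha)$. By \eqref{eq:V} its infimum is finite. Choose a state $\omega=(\cL,\nu,\tau)$ with $V_\epsilon(\omega)\le\inf V_\epsilon+1$. We claim that $\tau\le\epsilon$ far enough along the sequence, uniformly in $P_w$. Then
\begin{equation*}
V(\omega_0)+2\epsilon M\ge V_\epsilon(\omega)-1\ge-CM\sqrt\epsilon-o(M),
\end{equation*}
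and letting $\epsilon\to0$ ends the proof.

Suppose that $\tau>\epsilon$, and fix $\eta\in(0,\epsilon/2)$. From now on $C$ may depend on $\epsilon$ but not on $\eta$, and $o(\cdot)$ may depend on both. Consider the points $(\tau',s')$ with
\begin{equation*}
\tau'\in[\tau-\eta,\tau],\quad s'=\sigma^2+\alpha(1-\tau')+t,\quad t\in[0,\eta^2].
\end{equation*}
At each of them $F(\tau',s')\le F(\tau,s(\omega))+C\eta M$. Apply Lemma~\ref{le:reveal} at $(\tau',s')$, and form the random state $\omega':=(\cL\setminus G,\nu_D,\tau')$.

Conditioning on $D$ raises the divergence by $I(D;X,\bw)\le H(D)$ on average. Dropping the $|G|$ indices that are then known lowers it by $|G|b$. Thus
\begin{equation*}
\E\mathcal{K}(\nu_D)\le\mathcal{K}(\nu)+H(D)-b\,\E|G| .
\end{equation*}
Also $s(\omega')\le s'$, so $F_D(\tau',s(\omega'))\le F_D(\tau',s')$. In $\E V(\omega')$ the terms $H(D)$ and $b\,\E|G|$ therefore cancel, and
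\begin{equation*}
\E V_\epsilon(\omega')\le V_\epsilon(\omega)+C\eta M+o(M)-\epsilon M\,\E|G|/L .
\end{equation*}
The left side is at least $V_\epsilon(\omega)-1$. So $\E|G|/L\le C\eta+o(1)$, and at all these points
\begin{equation*}
\beta(\tau',s')\le C\eta+o(1)+e'(\tau',s').
\end{equation*}

Insert this in the right inequality of Lemma~\ref{le:stein}. Integrate over $\tau'$ at fixed $t$, and average over $t$. The terms $e$ and $e'$ contribute $o(M)$. Setting $t$ back to $0$ at the two ends costs at most $C\eta^2M$. For $\omega'':=(\cL,\nu,\tau-\eta)$ we obtain $V(\omega'')\le V(\omega)+C\eta^2M+o(M)$, that is,
\begin{equation*}
V_\epsilon(\omega'')\le V_\epsilon(\omega)-\epsilon\eta M+C\eta^2M+o(M).
\end{equation*}
For $\eta<\epsilon/(2C)$ this is eventually below $\inf V_\epsilon$. The contradiction proves the claim.
\end{proof}

\subsection{Derivation of Corollary \ref{co:main}}

\begin{proof}
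$(i)$ We may assume that the event $\imath(\bw)\ge MR$ has probability at least $1/M$. Let $\nu$ be the law of $\bw$ given this event, with its own functions $p_t^\nu$, $\psi^\nu_t$ and $\imath^\nu$. As $p^\nu_t\le Mp_t$, we have $\psi^\nu_t-\psi_t\ge-\ln M$. The $\nu$-mean of this difference is non-positive by \eqref{eq:cross}. So $\E_\nu|\imath^\nu-\imath|\le4\ln M$. The definition of $\Delta$, applied to $\nu$, shows that under $\nu$
\begin{equation*}
H(\bx|\by)\le M\Delta(\bA)+4\ln M=:M\epsilon_M^2 .
\end{equation*}
List the messages whose posterior probability under $\nu$ is at least $e^{-M\epsilon_M}$. By Markov's inequality this list misses $\bx$ with $\nu$-probability at most $\epsilon_M$.

$(ii)$ By continuity at fixed $M$ we may take $\bH$ invertible. Multiplying the output by $\bH^{-1}$ leaves gaussian noise of covariance $\sigma^2(\bH^\intercal\bH)^{-1}\succeq(\sigma/K_1)^2\bI$. This is \eqref{eq:channel} with $\sigma/K_1$ in place of $\sigma$ and a gaussian $\bw$. Then $\imath(\bw)$ has mean $\frac12\ln\det(\bI+\snr\,\bH\bH^\intercal)$. Up to a constant, it is a combination of $M$ independent $\chi^2_1$ variables with coefficients in $[-\frac12,0]$. Its fluctuations are thus $O(\sqrt M)$.

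$(iii)$ Let $P_w$ be supported in the ball. Suppose the event $\imath(\bw)<MR$ has probability $\pi>0$, and let $\nu$ be the conditional law. The difference $h_\nu(1)-h_\nu(0)$ is the information conveyed by a standard gaussian input in noise of power at most $\sigma^2+J$. Linear estimation of that input shows it is at least $MC_J$. By \eqref{eq:cross}, $MR\ge\E_\nu\imath\ge MC_J+\ln\pi$, so $\pi\le e^{-M(C_J-R)}$. By $(i)$, every law on the ball thus has a list decoder whose error is uniformly $o(1)$. The minimax theorem gives one randomized decoder with error $o(1)$ at all points of any finite net of the ball. The error of any decoder is $\sigma^{-1}$-Lipschitz in $\bw$, so a $(1/M)$-net suffices.
\end{proof}

\section{Perspectives}

The main open question is algorithmic. On the AWGNC, message passing with a rotational invariant matrix is predicted to stop at the rate $\snr/(2(1+\snr))$ \cite{hou}, and we do not know whether spatial coupling can close this gap for one fixed matrix and all linear distortions. A second question is whether the constellations in \eqref{eq:columns} are needed. Result~\ref{th:random} does without them, and \eqref{eq:fourier} is a deterministic sufficient condition for universality, but we know no explicit matrix that satisfies it. Our proof of Result~\ref{th:explicit} uses $d\to\infty$ both to integrate by parts and to make decodability insensitive to the coefficients. Finally, both proofs rely on additivity. Some restriction is necessary, since an unrestricted channel could recognize the codewords and erase them. It would be interesting to know whether \eqref{eq:criterion} also suffices for non-additive memoryless channels, such as those with quantized outputs.

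\end{document}
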